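# EXACT AUXILIARY FUNCTIONS WITHOUT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints of a problem are the eigenvalues of a symmetric matrix of order $m\ge5$, the usual exterior and mixed exact penalties cannot be expressed by radicals. We show that each of them is approximated, with any prescribed relative error, by a convex function computed from the characteristic polynomial by arithmetic operations, sign tests and one square root. For problems with a saddle point, the guaranteed interval of exact parameters is preserved. The same holds for hyperbolic constraints. The square root is unavoidable in a continuous formula that uses only the objective value and the characteristic polynomial. If the matrix entries may be used, there is a convex piecewise rational exact penalty, whose value at a rational matrix is found exactly in polynomial time.

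**Key words:** exact auxiliary function, semidefinite programming, hyperbolic polynomial, solvability by radicals.

**1. Introduction.** Consider the problem

$$\text{minimize } f(x)\ \text{ on }\ X=\{x\in R^n\mid g(x)\le0\},\tag{1}$$

where $f$ and $g:R^n\to R^m$ are continuous and $m\ge2$. Let $X_*\ne\emptyset$ be its solution set and $f_*$ its optimal value. Evtushenko and Zhadan (1990) call $H(x,y)$ an exact auxiliary function (EAF) on $P\times Y$ if, for each $y\in Y$, its global minimizers on $P\supseteq X_*$ form the set $X_*$. Like them, we suppose that the Lagrange function has a saddle point, so that for some $w_*\ge0$

$$f_*\le f(x)+\langle w_*,g(x)\rangle\qquad\forall x\in P.\tag{2}$$

Their EAF are built from exterior and mixed penalty functions such as

$$\|z_+\|_p,\qquad \|z_+\|_p-\|z_-\|_{-p},\qquad \mu(z)=\max_i z^i,\tag{3}$$

and from the interior penalties $-\|z_-\|_p$, $p<1$. Here $z=g(x)$, and $z_+,z_-$ are its positive and negative parts. The first function in (3) goes back to Eremin (1967) and Zangwill (1967), and the second to Charalambous (1976).

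For a semidefinite constraint $G(x)\preceq0$, the numbers $g^i(x)$ are the eigenvalues of $G(x)$. Finite computation then gives us only the polynomial $\chi$ and its normalized coefficients:

$$\chi(t)=\prod_{i=1}^m(t-z^i),\qquad a_k(z)=\chi^{(m-k)}(0),\quad 0\le k\le m.$$

We put $a_k=0$ for $k<0$.

**Definition.** A *finite formula* is a program with a bounded number of steps that uses real constants, the four arithmetic operations, branching on signs and radicals. Its number of radicals is the largest number extracted in one run.

The interior penalties with $p=0$ and $p=-1$ have finite formulas in the $a_k$. For instance, $\|z\|_{-1}=a_m/a_{m-1}$ when $z<0$. However, interior penalties require $P=X$. The functions (3), which allow $P=R^n$, all equal $z^1$ on the open set where $z^1>0$ and the other components are negative. By the Abel–Ruffini theorem they have no finite formula for $m\ge5$.

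We ask whether this obstruction is inherent in exactness. *Can a convex penalty, exact on the whole space, have a finite formula, and how many radicals does it need?* Theorems 1–4 show that the answer in terms of the $a_k$ is exactly one square root. Theorem 5 shows that in terms of matrix entries no radical is needed.

Earlier exact penalties for semidefinite constraints use the largest eigenvalue or the projection onto the cone (Correa and Ramírez, 2004; Fukuda and Lourenço, 2018). The method of Nagano, Lourenço and Takeda (2024) for hyperbolicity cones also evaluates extreme roots. Smoothings of the largest eigenvalue (Samakhoana and Grimmer, 2025) have an additive error, which moves the zero level set. The relative estimates of Anari et al. (2017) concern polynomials with nonnegative roots, where the sign is not in question.

The closest results are the concavity of the pivots of a positive definite matrix (Benson and Vanderbei, 2003) and of the quotients $a_k/a_{k-1}$ (Marcus and Lopes, 1957; Bauschke et al., 2001; Renegar, 2006). These functions are rational, but they have poles and are concave only on a cone. We know of no earlier convex exact penalty with a finite formula on the whole matrix space. Our construction glues together convex pieces attached to Renegar's derivative cones. The pieces come from an operator of the type used by Nuij (1968).

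Fix a vector $e$ in a finite-dimensional space $E$. A homogeneous polynomial $p$ of degree $k$ is *hyperbolic* if $p(-e)>0$ and, for every $z$, the polynomial $t\mapsto p(z-te)$ has only real roots. We call them the roots at $z$. Let $D$ be the derivative along $-e$. The largest root at $z$ is negative (nonpositive) if and only if all $D^jp(z)$, $0\le j\le k$, are positive (nonnegative). We use three results of Gårding (1959); see also Harvey and Lawson (2009).

- (G1) The largest root is a convex function of $z$.
- (G2) If the roots at $v$ are nonpositive, each ordered root at $z+v$ is at most the corresponding root at $z$.
- (G3) If the roots at $v$ are negative, the derivative of $p$ along $v$ is hyperbolic.

A convex, positively homogeneous function is called sublinear. Superscripts denote components.

**2. Convex pieces and their gluing.** This section treats two cases together. In the first, $E=R^m$ and $e=(1,\dots,1)$. In the second, $E$ is the space $S^m$ of symmetric matrices, $e=I$, and $a_k,\mu$ are evaluated at the eigenvalues.

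In both cases $a_k$ is hyperbolic of degree $k$ and $Da_k=a_{k-1}$. Put $\chi_k(t)=a_k(z-te)$. By Rolle's theorem its largest root $\mu_k$ satisfies $\mu_1\le\dots\le\mu_m=\mu$. Write $K=\{z\mid\mu(z)\le0\}$.

**Lemma 1.** Let $p$ be hyperbolic of degree $k\ge l$, where $l$ is 1 or 2. On the convex set $\Omega=\{z\mid D^jp(z)>0,\ l\le j\le k\}$, the largest root $h$ of the equation $(1+hD/l)^lp(z)=0$ is a convex function of $z$.

The case $l=1$ is the known concavity of $p/Dp$.

*Proof.* The set $\Omega$ is convex by (G1) applied to $D^lp$, and equals $E$ if $k=l$. If a polynomial $R(t)$ has only real roots, so does $R+cR'$ for real $c$. Hence $T(z,h)=(1+hD/l)^lp(z)$ is hyperbolic on $E\times R$ with the vector $(e,0)$. Its largest root $\tau(z,h)$ is convex.

Fix $z\in\Omega$. The leading coefficient in $h$ of $D^jT(z,h)$ is a positive multiple of $D^{\min(j+l,k)}p(z)$. So $\tau(z,h)<0$ for large $h$, and $\{h\mid\tau(z,h)<0\}$ is an interval $(h_0,\infty)$ on which $T>0$.

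The equation $T=0$ has a real solution $h$. For $l=2$ this follows from Laguerre's inequality $(Dp)^2\ge pD^2p$. Thus $h_0$ is finite and $\tau(z,h_0)=0$, so $h_0$ is the largest solution. Its strict epigraph is the convex set $\{(z,h)\mid z\in\Omega,\ \tau<0\}$. ∎

For $1\le k\le m$, introduce the open set

$$V_k=\{z\mid a_k<0,\ \ a_j>0\ \text{ for }0\le j\le k-2\}.$$

On it define

$$\Delta_k=a_{k-1}^2-a_ka_{k-2},\qquad \rho_k=\frac{\sqrt{\Delta_k}}{|a_k|},\qquad \theta_k=\frac{a_{k-1}}{\sqrt{\Delta_k}}\in(-1,1].$$

In particular $\theta_1=1$, and

$$a_{k-1}=|a_k|\rho_k\theta_k,\qquad a_{k-2}=|a_k|\rho_k^2(1-\theta_k^2).\tag{4}$$

Our pieces are

$$\varphi_k=\frac{-2a_k}{a_{k-1}+\sqrt{\Delta_k}}=\frac{2}{\rho_k(1+\theta_k)},\qquad q_k=-\frac{a_k}{a_{k-1}}=\frac1{\rho_k\theta_k}.$$

The function $\varphi_1=q_1$ is linear. For $k\ge2$, $\varphi_k$ is the larger root of $a_k+ha_{k-1}+h^2a_{k-2}/4=0$. By Lemma 1, $\varphi_k$ is locally convex on $V_k$, and $q_k$ is locally convex on the part of $V_k$ where $\theta_k>0$. Thus the square root carries convexity across the pole of $q_k$.

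**Lemma 2.**

a) Let $z\notin K$, and let $k$ be the first index with $a_k<0$. Then $z\in V_k$, $\theta_k\ge0$, and $z\notin V_j$ for $j\ne k,k+1$.

b) Suppose points of $V_k$ with $\theta_k>-1/2$ converge to $z\notin K\cup V_k$. Then $\theta_k\to1$ and $\rho_k\to\infty$ along them.

c) On $V_k$ we have $1/\rho_k\le\mu$. If $\theta_k(z)=-1/2$, then $z\in V_{k-1}$ and

$$\theta_{k-1}\ge\frac12,\qquad q_{k-1}=\frac2{3\rho_k},\qquad\varphi_{k-1}\ge\frac4{9\rho_k}.$$

*Proof.* We first show that, outside $K$,

$$a_0,\dots,a_{j-1}\ge0,\ \ a_j=0\quad\Longrightarrow\quad j<m,\ \ a_{j+1}<0.\tag{5}$$

Here $\mu_j=0$, so $j<m$. If $a_{j+1}\ge0$, then $\mu_{j+1}=0$ is a multiple root of $\chi_{j+1}$. A real-rooted polynomial with a simple largest root has a derivative with a simple largest root. Hence the largest roots of $\chi_{j+1},\dots,\chi_m$ are all multiple, and therefore equal. This gives $\mu=0$, a contradiction.

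Part a) follows from (5) and the definition of $V_j$.

In b), the limit satisfies $a_0,\dots,a_{k-2}\ge0\ge a_k$, and

$$a_{k-1}\ge0\quad\text{or}\quad3a_{k-1}^2\le-a_ka_{k-2}.\tag{6}$$

By (5) and (6), none of $a_0,\dots,a_{k-2}$ vanishes. Since $z\notin V_k$, we have $a_k=0$. Now (6) gives $a_{k-1}\ge0$, and (5) gives $a_{k-1}>0$. Both limits follow.

For c), let $r_i$ be the roots of $\chi_k$ and put $s_j=\sum_i(-r_i)^{-j}$. Logarithmic differentiation gives

$$\frac{a_{k-1}}{a_k}=s_1,\qquad\frac{a_{k-2}}{a_k}=s_1^2-s_2,\qquad\frac{a_{k-3}}{a_k}=s_1^3-3s_1s_2+2s_3.$$

Consequently

$$\rho_k^2=\sum_ir_i^{-2},\qquad |s_3|\le\rho_k^3.\tag{7}$$

As $a_k<0$, we have $0<\mu_k\le\mu$, and so $1/\rho_k\le\mu$.

Let $\theta_k=-1/2$, and write $\alpha=|a_k|$, $\rho=\rho_k$. Then $s_1=\rho/2$ and

$$a_{k-1}=-\tfrac12\alpha\rho,\qquad a_{k-2}=\tfrac34\alpha\rho^2,\qquad a_{k-3}\le\tfrac{27}8\alpha\rho^3.$$

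So $z\in V_{k-1}$, $q_{k-1}=2/(3\rho)$ and $\Delta_{k-1}\le\frac94\alpha^2\rho^4$. The last bound gives $\theta_{k-1}\ge1/2$, and hence $\varphi_{k-1}\ge\frac23q_{k-1}$. ∎

Now let $E\setminus K$ be the union of finitely many open sets $U_j$, and let $\beta_j$ be locally convex on $U_j$. Put

$$b(z)=0\ \text{ on }K,\qquad b(z)=\max\{\beta_j(z)\mid z\in U_j\}\ \text{ outside }K.\tag{8}$$

We impose three conditions:

- i) $0<b\le M\mu$ outside $K$;
- ii) at each $z\in\partial U_j\setminus K$, the upper limit of $\beta_j$ is less than $b(z)$;
- iii) one of the pieces is $\varphi_m$ or $q_m$, taken on $\{z\in V_m\mid\theta_m>c\}$ for some $c<1$.

**Lemma 3.** Under conditions i)–iii), the function $b$ is convex on $E$, and $\mu_+\le b\le M\mu_+$.

*Proof.* By ii), near a point $z\notin K$ the function $b$ is the maximum of just those pieces whose domains contain $z$. So $b$ is locally convex outside $K$. By i) it is continuous everywhere.

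On a line missing $K$ it is therefore convex. Any other line meets $K$ in a closed interval. On each complementary ray, $b$ is convex, nonnegative and zero at the endpoint, so it increases away from that interval. Hence it is convex on this line too.

Let $\mu=\mu(z)>0$ be a simple root of $\chi$. As $t\uparrow\mu$, the point $z-te$ lies in $V_m$ and $\theta_m\to1$. Both $\varphi_m$ and $q_m=-\chi(t)/\chi'(t)$ are then asymptotic to $\mu-t$. By convexity and iii),

$$\frac{b(z)}\mu\ge\lim_{t\uparrow\mu}\frac{b(z-te)}{\mu-t}\ge1.$$

Such points $z$ are dense outside $K$, so $b\ge\mu_+$. ∎

The constant $M$ will be large. Newton's method reduces it while preserving convexity, because a Newton step adds the interior penalty with $p=-1$.

**Lemma 4.** Let $b$ be sublinear with $\mu_+\le b\le M\mu_+$, and let $0<\varepsilon<1$. Apply $\lceil m\ln(M/\varepsilon)\rceil$ Newton steps to $\chi$, starting from $t=b(z)$ and staying at a root if one is reached. The result $B(z)$ is sublinear, and

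$$\mu\le B\le\mu+\varepsilon|\mu|.\tag{9}$$

*Proof.* For $t>\mu(z)$, one step gives

$$N(z,t)=t-\frac{\chi(t)}{\chi'(t)}=t-\Big(\sum_iu_i\Big)^{-1},\qquad u_i=\frac1{t-r_i},$$

where the $r_i$ are the roots of $\chi$. This extends continuously by $N(z,\mu)=\mu$. It is jointly convex by Lemma 1 with $p=a_m$, $l=1$. It is nondecreasing in $t$, since $\partial_tN=1-\sum u_i^2/(\sum u_i)^2\ge0$. Also

$$0\le N-\mu\le(1-1/m)(t-\mu).$$

Thus a step takes a sublinear majorant of $\mu$ to another one and multiplies its error by at most $1-1/m$. The initial error is at most $M|\mu|$. ∎

**3. Symmetric EAF.** In this section $E=R^m$, and formulas see $z$ only through $a_0,\dots,a_m$.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a sublinear function $B$ satisfying (9) that has a finite formula with one square root and $O(m^3+m^2\ln(1/\varepsilon))$ other operations.

*Proof.* In (8) take

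$$\beta_k=10^{m-k}\varphi_k,\qquad U_k=\{z\in V_k\mid\theta_k>-1/2\},\qquad1\le k\le m.\tag{10}$$

These sets cover $R^m\setminus K$ by Lemma 2a). On $U_k$ we have $0<\varphi_k<4/\rho_k\le4\mu$, so i) holds with $M=10^m$. Condition iii) is clear.

To check ii), let $z\in\partial U_k\setminus K$. If $z\notin V_k$, then $\varphi_k\to0$ by Lemma 2b). Otherwise $\theta_k(z)=-1/2$. Lemma 2c) then gives $z\in U_{k-1}$ and $\varphi_k=4/\rho_k\le9\varphi_{k-1}$, so $\beta_k(z)<\beta_{k-1}(z)$.

By Lemma 3 and homogeneity, $b$ is sublinear. At most two pieces compete at any point. Each has the form $u+\sqrt v$ with $u,v$ rational in the $a_k$. Membership in $U_k$, and the comparison of two such numbers, are decided by sign tests and squaring. So only the larger piece needs its square root extracted.

It remains to apply Lemma 4, at a cost of $O(m)$ operations per step. ∎

For $m=2$, construction (10) gives

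$$b(z)=\max\{0,\ z^1+z^2+\|z\|_2,\ 5(z^1+z^2)\}.$$

The middle term is the Fischer–Burmeister function (Fischer, 1992).

We now replace $\mu$ by a general penalty. Call $Q$ *admissible* if it is sublinear, invariant under permutations of the components, zero where $\mu=0$, and at least $c\mu$ where $\mu>0$, for some $c>0$.

The functions (3) are admissible, with $1\le p\le\infty$ in the first and $1<p<\infty$ in the second. The second is convex because it is the support function of $\{w\ge0\mid\|w\|_{p_*}\le1\le\|w\|_{r_*}\}$, where $p_*=p/(p-1)$ and $r_*=p/(p+1)$.

**Theorem 2.** For every admissible $Q$ and $\varepsilon\in(0,1)$, there is a sublinear function $B$ that has a finite formula with one square root and satisfies

$$Q\le B\le Q+\varepsilon|Q|\quad\text{on }R^m.\tag{11}$$

*Proof.* The orthant $K$ is the convex hull of its boundary, so $Q\le0$ on $K$. Hence $Q$ is the support function of a compact convex set $W\subset R^m_+$. Since $Q(z-\mu e)=0$, subadditivity gives

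$$-Q(-\mu e)\le Q(z)\le Q(\mu e),\qquad\mu=\mu(z).\tag{12}$$

If $Q(-e)<0$, then $Q$ is a mixed penalty, and $|Q|\ge c'|\mu|$ everywhere for some $c'>0$. If $Q(-e)=0$, then $Q$ attains its maximum over $K$ at an interior point, so it vanishes on $K$. In this exterior case $0\in W$.

We first approximate $Q$ by a polyhedral function with small *relative* error. Consider the compact set

$$Z=\{z\in[-\infty,1]^m\mid\mu(z)=\pm1\}.$$

With the convention $0\cdot(-\infty)=0$, the pairing $\langle w,z\rangle$ is upper semicontinuous on $W\times Z$. Hence $\bar Q(z)=\max_{w\in W}\langle w,z\rangle$ is upper semicontinuous on $Z$. Finite points are dense in $Z$, so (12) gives $\bar Q\ge-Q(e)$.

A maximizer $w$ at $z\in Z$ must therefore vanish in the infinite coordinates of $z$. Thus $\langle w,\cdot\rangle$ is continuous at $z$, and for any $\gamma>0$ it exceeds $\bar Q-\gamma$ near $z$. Compactness, homogeneity and continuity give a finite set $W_0\subset W$ such that

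$$Q-\gamma|\mu|\le Q_0\le Q,\qquad Q_0(z)=\max_{w\in W_0}\langle w,z\rangle.$$

Enlarge $W_0$ so that it is invariant under permutations and, in the exterior case, contains $0$. Given $\delta\in(0,1/2)$, a sufficiently small $\gamma$ yields $0\le Q-Q_0\le\delta|Q|$.

The coefficients of $\prod_{w\in W_0}(t-\langle w,z\rangle)$ are symmetric polynomials in $z$, and hence polynomials in the $a_k$. Apply Theorem 1, with accuracy $\delta$, to the vector $(\langle w,z\rangle)_{w\in W_0}$. This gives a sublinear function $B_0(z)$ with one square root and $|B_0-Q|\le2\delta|Q|$. For small $\delta$, the function

$$B=\max\{B_0/(1-2\delta),\ B_0/(1+2\delta)\}$$

satisfies (11). ∎

The exact parameters are described by the two polar values of Evtushenko and Zhadan (1990):

$$Q^0_+(w)=\sup_{Q(z)>0}\frac{\langle w,z\rangle}{Q(z)},\qquad Q^0_-(w)=\inf_{Q(z)<0}\frac{\langle w,z\rangle}{Q(z)}.$$

For an exterior penalty, $Q^0_-=+\infty$. Their argument shows that the interval they obtain for $Q$ is valid for $B$.

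**Theorem 3.** Let (2) hold, let $Q$ be admissible, and let $B$ satisfy (11) with $\varepsilon<1$. Then $H(x,y)=f(x)+yB(g(x))$ is an EAF on $P\times Y$, where

$$Y=\{y\mid Q^0_+(w_*)<y<Q^0_-(w_*)\}.$$

*Proof.* Let $y\in Y$; then $y>0$. If $Q(g(x))\ne0$, then $\langle w_*,g(x)\rangle<yQ(g(x))\le yB(g(x))$, and (2) gives $H>f_*$. If $Q(g(x))=0$, then $x\in X$ and $H=f(x)$. On $X_*$ we have $H\le f_*$, so only the second case occurs there. Hence $H\ge f_*$ on $P$, with equality exactly on $X_*$. ∎

For example, consider the constraint $G(x)\preceq0$ with a multiplier $W_*\succeq0$:

$$f_*\le f(x)+\operatorname{tr}(W_*G(x))\qquad\forall x\in P.\tag{13}$$

Let $g(x)$ and $w_*$ list the eigenvalues of $G(x)$ and $W_*$ in decreasing order. The trace inequality $\operatorname{tr}(W_*G)\le\langle w_*,g\rangle$ gives (2). The first two penalties in (3) then yield $Y=(\|w_*\|_{p_*},\infty)$ and $Y=(\|w_*\|_{p_*},\|w_*\|_{r_*})$. The latter is nonempty exactly when $W_*$ has rank at least two.

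More generally, let $g(x)$ list in decreasing order the roots at $G(x)$ of any hyperbolic polynomial of degree $m$. A multiplier is now a linear functional $W_*$ that is nonpositive on the constraint cone. Since $G-g^1e$ lies in that cone, (2) holds with $w_*=(\langle W_*,e\rangle,0,\dots,0)$. The $a_k$ are obtained from $m+1$ values of the polynomial.

A symmetric convex function of the roots of a hyperbolic polynomial is convex (Bauschke et al., 2001). So in both examples $H$ is convex in $x$ when $f$ is convex and $G$ is affine.

We next show that the square root cannot be removed, even by giving up convexity and additivity. For $c\in R$, consider the problem in $R^3$ with

$$f(x)=c-x^1-2x^2+(x^3)^2,\qquad g(x)=(x^1,x^2,-1,\dots,-1).\tag{14}$$

It is convex and strictly feasible, with $X_*=\{0\}$ and $w_*=(1,2,0,\dots,0)$. Theorem 3 gives the same interval $Y$ for all $c$.

**Theorem 4.** Let $\Phi(u,z)$ be continuous and have a finite formula in $u,a_0,\dots,a_m$ without radicals. Then the minimizers of $\Phi(f(x),g(x))$ on $R^3$ form the solution set of (14) for only finitely many $c$.

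*Proof.* At $z=(s,-s,-1,\dots,-1)$, the $a_k$ are polynomials in $v=s^2$. So $\Phi(u,z)=\Psi(u,v)$, where $\Psi$ is continuous for $v\ge0$.

The tests and outputs of the formula are finitely many rational functions of $(u,v)$. Write each nonzero one as $v^jR_1/R_2$, with polynomials such that $R_1(u,0)R_2(u,0)\not\equiv0$. Exclude the finitely many $c$ at which one of these products vanishes.

For any other $c$, all tests have constant outcomes when $u$ is near $c$ and $v>0$ is small. There $\Psi$ is either zero or a single function $v^jR_1/R_2$, and continuity forces $j\ge0$. Thus $\Psi$ extends analytically to a neighborhood of $(c,0)$.

The restrictions $\Psi(u,0)$ obtained in this way belong to a finite list of rational functions. Exclude also the critical points of the nonconstant ones. Two cases remain.

If $\Psi_u(c,0)\ne0$, then along $x=(s,-s,0)$ the auxiliary function equals $\Psi(c+s,s^2)$. Its derivative at $s=0$ is nonzero, so the origin is not a minimizer.

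If $\Psi(u,0)$ is constant near $c$, the points $(0,0,s)$ with small $s$ give the same value as the origin. So the origin is not the unique minimizer. ∎

Take any family $\Phi_y$, $y\in R^l$, of such functions, and apply Theorem 4 to each rational $y$. For all but countably many $c$, the set of exact parameters then has empty interior.

**4. Rational EAF.** A formula in the $a_k$ is invariant under orthogonal changes of basis. If this invariance is given up, the pole of $q_k$ can be crossed by rational pieces.

**Theorem 5.** There is a sublinear function $b$ on $S^m$ that has a finite formula in the matrix entries without radicals and satisfies

$$\mu_+\le b\le(512m^8)^{2m}\mu_+.$$

Its value at a rational matrix is computable exactly in polynomial time. Under (13), $f(x)+yb(G(x))$ is an EAF on $P\times(\operatorname{tr}W_*,\infty)$.

Moreover, for $\varepsilon\in(0,1)$, some sublinear function on $S^m$ satisfying (9) has a formula without radicals whose number of operations is polynomial in $m$ and $\ln(1/\varepsilon)$.

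*Proof.* Let $F$ run through the matrices $\pm(e_ie_j^T+e_je_i^T)/2$, where the $e_i$ are the coordinate vectors. Then $-I\preceq F\preceq I$. Let $d_k^F$ be the derivative of $a_k$ along $-F$, and put

$$c_k^F=a_{k-1}+\frac{d_k^F}{4m},\qquad \psi_k^F=-\frac{c_k^F}{c_{k-1}^F}\quad(k\ge2).$$

The polynomial $c_k^F$ is the derivative of $a_k$ along the negative definite matrix $-I-F/(4m)$. It is hyperbolic by (G3), and $Dc_k^F=c_{k-1}^F$. By Lemma 1, $\psi_k^F$ is convex where $c_1^F,\dots,c_{k-1}^F>0$.

*Upper estimates.* By (G2), the roots $r_i$ of $\chi_k$ move with speed at most one along $F$. Hence

$$d_k^F(z-tI)=\chi_k(t)\sum_i\frac{\gamma_i}{t-r_i},\qquad|\gamma_i|\le1.\tag{15}$$

This follows by differentiation when $z$ has distinct eigenvalues, and by passing to a limit in general.

Let $z\in V_k$ with $|\theta_k|\le1/2$, so that $k\ge2$. Write $\alpha=|a_k|$ and $\rho=\rho_k$. Evaluate (15) and its $t$-derivative at $0$. With (4) and (7), this gives

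$$|d_k^F|\le m\alpha\rho,\qquad|d_{k-1}^F|\le(m/2+1)\alpha\rho^2\le m\alpha\rho^2.$$

Therefore

$$|c_k^F-\alpha\rho\theta_k|\le\tfrac14\alpha\rho,\qquad\tfrac12\alpha\rho^2\le c_{k-1}^F\le\tfrac54\alpha\rho^2,\qquad\psi_k^F\le\frac3{2\rho}.\tag{16}$$

For $1\le j\le k-2$ the roots of $\chi_j$ are negative, so (15) gives $|d_j^F|\le a_{j-1}$ and $c_j^F>0$. Thus $\psi_k^F$ is convex near $z$.

*Lower estimate near the pole.* Put $\eta=1/(16m^4)$ and suppose $|\theta_k|\le\eta$. Let $v$ be a unit eigenvector of $z$ for the eigenvalue $\mu$. Let $\sigma_j=a_j/(m-j)!$ be the elementary symmetric functions of the eigenvalues of $-z$. Removing the eigenvalue $-\mu$ divides $\sum_j\sigma_js^j$ by $1-\mu s$. So the derivative of $a_k$ along $-vv^T$ equals

$$(m-k)!\sum_{j=0}^{k-1}\mu^j\sigma_{k-1-j}\ \ge\ \frac{\mu a_{k-2}}{m^2}-|a_{k-1}|\ \ge\ \alpha\rho\Big(\frac3{4m^2}-\eta\Big)\ \ge\ \frac{\alpha\rho}{2m^2}.$$

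Here we dropped positive terms and used (4) and $\mu\ge1/\rho$.

The matrix $vv^T$ is a nonnegative combination of the matrices $F$ with total weight $\sum_{i,j}|v^iv^j|\le m$. Both signs of $F$ are available, so some $F$ has $d_k^F\le-\alpha\rho/(2m^3)$. For this $F$ we have $c_k^F\le-\eta\alpha\rho$. By (16),

$$\max_F\psi_k^F\ge\frac{4\eta}{5\rho_k}\qquad\text{when }|\theta_k|\le\eta.\tag{17}$$

*Gluing.* Put $C=2/\eta^2=512m^8$. In (8) take the pieces

$$C^{2(m-k)}q_k\ \text{ on }\{z\in V_k\mid\theta_k>\eta\},\qquad C^{2(m-k)+1}\psi_k^F\ \text{ on }\{z\in V_k\mid|\theta_k|<1/2\}.$$

By Lemma 2a) and (17), their domains cover $S^m\setminus K$ and $b>0$ there. On these domains $q_k\le\mu/\eta$ and $\psi_k^F\le3\mu/2$. So i) holds with $M=C^{2m}$, and iii) is clear.

We check ii) at a boundary point $z\notin K$. Suppose first that $z\notin V_k$. Lemma 2b) shows that $z$ cannot lie on the boundary of the domain of $\psi_k^F$, and that $q_k\to0$. If $z\in V_k$, there are three cases.

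- At $\theta_k=\eta$, (17) gives $q_k=1/(\eta\rho_k)<C\max_F\psi_k^F$.
- At $\theta_k=1/2$, (16) gives $\psi_k^F<0$.
- At $\theta_k=-1/2$, Lemma 2c) places $z$ in the domain of $q_{k-1}$, and $\psi_k^F\le\frac94q_{k-1}<Cq_{k-1}$.

In each case the piece that ends at $z$ is strictly less than $b(z)$. Lemma 3 and homogeneity show that $b$ is sublinear and satisfies the stated bounds.

*Computation and exactness.* Up to factorials, $a_k$ and $d_k^F$ are coefficients of $\det(tI-z+sF)$. For rational $z$ they are found exactly in polynomial time by interpolation. The conditions on $\theta_k$ become polynomial inequalities after squaring. So $b(z)$ is the largest of polynomially many rational numbers of polynomial length.

Outside $X$ we have $\operatorname{tr}(W_*G)\le\mu(G)\operatorname{tr}W_*<yb(G)$, while $b(G)=0$ on $X$. Together with (13), this proves exactness. The last assertion follows from Lemma 4. ∎

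**5. Summary and concluding remarks.** The Abel–Ruffini theorem rules out finite formulas for the classical exact penalties of a general matrix constraint. Convexity and exactness nevertheless survive in finite formulas arbitrarily close to those penalties. From the characteristic polynomial one square root is necessary and sufficient. From the matrix entries none is needed.

Theorem 2 gives no useful bound on the length of the formula for a general $Q$. Polynomial bit complexity is proved only for the function $b$ of Theorem 5, whose upper bound has an exponentially large constant. The Newton steps are counted as operations on real numbers, and we have not studied rounding errors. We also leave open which hyperbolicity cones, beyond the semidefinite ones, admit a convex exact penalty without radicals.
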